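# A short proof of the Central Limit Theorem for density estimates of one-dimensional dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Prieur's Central Limit Theorem for kernel estimates of the invariant density of an interval map, under her assumptions. These are summable correlations between $\mathcal{BV}$ and $\mathbb L^1$ observables, a compactly supported kernel of bounded variation, bandwidths with $b_n\to0$ and $nb_n\to\infty$, and estimation at interior, non-periodic continuity points of the density. The proof compares the characteristic function of the estimate with that of an independent sample, and needs neither the asymptotic variance nor the Lindeberg–Rio method. At one point, we obtain the theorem as published. At several points, the published statement is false without a separation condition. We prove it under such a condition, which we show to be necessary for non-negative kernels.

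**Mathematics Subject Classification.** 37A50, 37E05, 60F05, 62G07.

**Keywords and phrases:** Dynamical systems, decay of correlations, kernel density estimation, characteristic functions, Central Limit Theorem.

## 1. Introduction

Let $(X_k)_{k\ge0}$ be a stationary sequence with marginal density $f$. Given a kernel $K$ and bandwidths $b_n$, set

$$\hat f_n(x)=\frac1{nb_n}\sum_{k=0}^{n-1}K\Big(\frac{x-X_k}{b_n}\Big),\qquad Y_n(x)=\sqrt{nb_n}\,\big(\hat f_n(x)-\mathbf E\hat f_n(x)\big).\tag{1.1}$$

Under suitable regularity conditions, the convergence

$$Y_n(x)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\Big(0,\ f(x)\int K^2\Big)\tag{1.2}$$

is due to Parzen [9] for independent samples and to Robinson [12] for strongly mixing ones. Prieur [10, Th. 4.3] established it for orbits $X_k=T^kX_0$ of an interval map with summable correlations, at interior non-periodic points where $f$ is continuous. Her assumptions are recalled in Section 2.

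Her proof has two stages. The first finds the asymptotic variance of $\hat f_n(x)$. The second follows Rio [11]: it builds independent Gaussian variables from the increments of the variances of the partial sums, substitutes them one at a time, and estimates each term of a third-order Taylor expansion.

Our aim is to replace both stages by one elementary inequality, Lemma 3.1. Up to centering, $Y_n(x)$ is a sum $\sum g(X_k)$ in which $g$ vanishes outside a small window. The lemma bounds the distance between the characteristic function of this sum and that of its independent counterpart by a series of two-time covariances. This series tends to zero by dominated convergence, and only the independent case remains. No Gaussian array is constructed, no variance of a dependent sum is computed, and the only Taylor expansion concerns a single observation.

The ingredients have precedents.

- Removing one factor at a time from a characteristic function is the idea behind Newman's inequality for associated variables [8].
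- The closest work is that of Bardet, Doukhan, Lang and Ragache [2]. Their Lemma 3 uses a Lindeberg replacement to reduce the Central Limit Theorem to covariances of complex exponentials, like those in the first step of our Lemma 3.1. Their application to density estimates requires a Lipschitz kernel and bounded joint densities. It does not cover the pairs $(X_0,T^kX_0)$, which have no density.
- Telescoping inside a covariance comes from Rio [11] and is used in [3, 10]. Treating short and long lags by two different bounds, as we do, follows [10].

The gain comes from applying these devices to the uncentered function $e^{\mathrm ig}-1$. It vanishes outside the window, and it absorbs the whole future of the orbit into one function dominated by $|g|$. For other approaches in related settings, see Neumann's theorem for dependent arrays [7] and the martingale argument of [6] for reversible chains. We use none of these results.

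One correction is needed. Theorem 4.3 of [10] asserts that the estimates at several points are asymptotically independent, but its proof is written for one point. The assertion can fail when one point is the image of another, even for the doubling map (Example 5.2). We therefore add a condition (S), which is empty for one point. For $K\ge0$ it is necessary, so for such kernels we prove the published assertion in every case where it is true. For kernels that change sign we prove only that (S) is sufficient.

Section 2 contains the assumptions and Section 3 the comparison inequality. The Central Limit Theorems are stated and proved in Section 4. Section 5 discusses (S), and Section 6 treats non-stationary orbits.

## 2. The class of transformations

Let $I\subset\mathbb R$ be a closed interval and $T:I\to I$ a Borel map preserving a probability measure $\mathrm d\mu=f(y)\,\mathrm dy$. Let $X_0$ have law $\mu$ and put $X_k=T^kX_0$. We write $\mathcal V(h)$ for the variation of $h$ and $\|h\|_1$ for its Lebesgue $\mathbb L^1$ norm. The space $\mathcal{BV}$ consists of the functions on $I$ for which $\|h\|_{\mathcal{BV}}=\mathcal V(h)+\|h\|_1$ is finite. The following are assumed throughout.

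**(A1)** Each iterate $T^k$ has one-sided limits $T^k(x^-)$ and $T^k(x^+)$ at every interior point $x$ of $I$.

**(A2)** There are $\kappa>0$ and $d_k\ge0$ with $\sum_k d_k<\infty$ such that, for all real $h,v\in\mathcal{BV}$ and all $k\ge0$,

$$|\mathrm{Cov}(h(X_0),v(X_k))|\le\kappa\,d_k\,\|h\|_{\mathcal{BV}}\|v\|_1 .$$

**(A3)** The kernel $K:\mathbb R\to\mathbb R$ has bounded variation, vanishes outside some $[-a,a]$, and has integral $1$. The bandwidths are positive, with $b_n\to0$ and $nb_n\to\infty$.

We call $x$ *admissible* if it is interior to $I$, if $f$ is continuous at $x$, and if neither $T^k(x^-)$ nor $T^k(x^+)$ equals $x$ for any $k\ge1$. Every map of the class $\mathcal T$ of [10] satisfies (A1) and (A2), and every point of the set $I_1\cap I_2$ considered there is admissible.

Given admissible points $x_1,\dots,x_l$, set

$$K_r(y)=K\Big(\frac{x_r-y}{b_n}\Big),\qquad c_n^{rs}(k)=\frac1{b_n}\mathbf E\,|K_r(X_0)K_s(X_k)|,$$

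where the dependence of $K_r$ on $n$ is implicit. The separation condition is

$$c_n^{rs}(k)\xrightarrow[n\to\infty]{}0\quad\text{for all } r\ne s\text{ and all }k\ge0.\tag{S}$$

**Lemma 2.1.** *Let $x_1,\dots,x_l$ be admissible.*

*(i) We have $\|K_r\|_\infty+\mathcal V(K_r)=O(1)$, $\ \|K_r\|_1+\mathbf E|K_r(X_0)|=O(b_n)$ and $c_n^{rr}(0)\to f(x_r)\int K^2$.*

*(ii) If $T^k(x_r^-)$ and $T^k(x_r^+)$ differ from $x_s$, then $c_n^{rs}(k)=0$ for large $n$. This applies in particular when $r=s$ and $k\ge1$.*

*Proof.* (i) An affine change of variable does not increase the supremum or the variation. Moreover, $K_r$ vanishes outside $[x_r-ab_n,x_r+ab_n]$. For large $n$ this window lies in $I$, and on it $f$ tends uniformly to $f(x_r)$. The integral estimates follow by substituting $y=x_r-b_nz$.

(ii) Choose $\delta>0$ such that $|T^ky-x_s|>\delta$ whenever $0<|y-x_r|<\delta$. Once $ab_n<\delta$, the product $K_r(y)K_s(T^ky)$ vanishes for all $y\neq x_r$. □

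**Remark 2.2.** By (ii), condition (S) holds if $T^k(x_r^\pm)\ne x_s$ for all $r\ne s$ and $k\ge0$. For a given $x_r$, this excludes only countably many values of $x_s$.

For complex variables we use the bilinear covariance $\mathrm{Cov}(A,B)=\mathbf E(AB)-\mathbf EA\,\mathbf EB$. For complex $h\in\mathcal{BV}$ and any bounded, Borel, integrable $v:I\to\mathbb C$, assumption (A2) gives

$$|\mathrm{Cov}(h(X_0),v(X_k))|\le4\kappa\,d_k\,\|h\|_{\mathcal{BV}}\|v\|_1 .\tag{2.1}$$

Indeed, step functions belong to $\mathcal{BV}$ and are dense in $\mathbb L^1(\mathrm dy+\mathrm d\mu)$. Since $h$ is bounded and $X_k$ has law $\mu$, both sides of (A2) are continuous in $v$ for this norm. Thus (A2) extends to real $v$ of the stated kind, and separating real and imaginary parts costs the factor $4$.

## 3. Comparison with an independent sample

**Lemma 3.1.** *Let $g:I\to\mathbb R$ be bounded and Borel, and let $u=e^{\mathrm ig}-1$. For $k\ge1$ put*

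$$\gamma_k=\sup_{|v|\le|g|}|\mathrm{Cov}(u(X_0),v(X_k))|,$$

*where $v$ ranges over complex Borel functions. Then, for all $n\ge1$,*

$$\Big|\mathbf E\,e^{\mathrm i\sum_{k=0}^{n-1}g(X_k)}-\big(\mathbf E\,e^{\mathrm ig(X_0)}\big)^n\Big|\le n\sum_{k\ge1}\gamma_k .$$

*Proof.* Write $S_{j,p}=g(X_j)+\dots+g(X_p)$, with empty sums equal to $0$. Telescoping gives

$$e^{\mathrm iS_{j,p}}=1+\sum_{k=j}^pu(X_k)\,e^{\mathrm iS_{k+1,p}} .\tag{3.1}$$

Since $X_{k+1},\dots,X_p$ are functions of $X_k$, the $k$-th summand has the form $v(X_k)$ with $|v|=|u|\le|g|$.

Let $\varphi_p=\mathbf Ee^{\mathrm iS_{0,p-1}}$, which equals $\mathbf Ee^{\mathrm iS_{1,p}}$ by stationarity. By (3.1) with $j=1$,

$$|\varphi_{p+1}-\varphi_1\varphi_p|=\big|\mathrm{Cov}\big(u(X_0),e^{\mathrm iS_{1,p}}\big)\big|\le\sum_{k\ge1}\gamma_k .$$

As $|\varphi_1|\le1$, we get $|\varphi_{p+1}-\varphi_1^{p+1}|\le|\varphi_p-\varphi_1^p|+\sum_{k\ge1}\gamma_k$. The result follows by induction on $p$. □

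## 4. The Central Limit Theorem in the stationary case

Put $U_n(x)=\sqrt{nb_n}\,(\hat f_n(x)-f(x))$ and

$$\Sigma=\Big(\int K^2\Big)\,\mathrm{diag}\big(f(x_1),\dots,f(x_l)\big).$$

The three theorems below are numbered as in [10]. The first two include the bias and follow from the third, which is the main result. Recall that (S) is empty when $l=1$.

**Theorem 4.1.** *Assume (A1)–(A3), and let $x_1,\dots,x_l$ be admissible points satisfying (S). Let $m\ge1$ be an integer. Suppose that $f$ is $C^m$ near each $x_r$, that $\int z^jK(z)\,\mathrm dz=0$ for $1\le j<m$, and that $nb_n^{2m+1}\to\rho\in[0,\infty)$. Then $(U_n(x_r))_{r\le l}$ converges in law to $\mathcal N(M,\Sigma)$, where*

$$M_r=\frac{(-1)^m\sqrt\rho}{m!}\,f^{(m)}(x_r)\int z^mK(z)\,\mathrm dz .$$

**Theorem 4.2.** *Assume (A1)–(A3), and let $x_1,\dots,x_l$ be admissible points satisfying (S). Let $\nu=\alpha+\beta$, with $\alpha\ge0$ an integer and $0\le\beta<1$. Suppose that near each $x_r$ the density is $C^\alpha$ and $f^{(\alpha)}$ is $\beta$-Hölder. Suppose also that $\int z^jK(z)\,\mathrm dz=0$ for $1\le j\le\alpha$ and that $nb_n^{2\nu+1}\to0$. Then $(U_n(x_r))_{r\le l}$ converges in law to $\mathcal N(0,\Sigma)$.*

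**Theorem 4.3.** *Assume (A1)–(A3), and let $x_1,\dots,x_l$ be admissible points satisfying (S). Then*

$$\big(Y_n(x_1),\dots,Y_n(x_l)\big)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\Sigma).$$

*Proof of Theorem 4.3.* Fix $t\in\mathbb R^l$ and let $\sigma^2=t^{\top}\Sigma t$. Set

$$g=\frac1{\sqrt{nb_n}}\sum_{r=1}^lt_rK_r,\qquad\text{so that}\qquad\sum_{r=1}^lt_rY_n(x_r)=\sum_{k=0}^{n-1}\big(g(X_k)-\mathbf Eg(X_0)\big).$$

Lemma 2.1 and (S) give

$$\|g\|_\infty+\|g\|_{\mathcal{BV}}=O\big((nb_n)^{-1/2}\big),\qquad\|g\|_1+\mathbf E|g(X_0)|=O\big((b_n/n)^{1/2}\big),\tag{4.1}$$

$$n\,\mathbf Eg(X_0)^2\to\sigma^2,\qquad n\,\mathbf E|g(X_0)g(X_k)|\to0\quad\text{for each }k\ge1.\tag{4.2}$$

We apply Lemma 3.1 to $g$. The map $z\mapsto e^{\mathrm iz}-1$ is $1$-Lipschitz and vanishes at $0$, so $|u|\le|g|$ and $\|u\|_{\mathcal{BV}}\le\|g\|_{\mathcal{BV}}$. By (2.1) and (4.1),

$$n\gamma_k\le4\kappa\,d_k\,n\,\|g\|_{\mathcal{BV}}\|g\|_1\le Cd_k ,$$

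with $C$ independent of $n$ and $k$. For each fixed $k\ge1$, (4.1) and (4.2) also give

$$n\gamma_k\le n\,\mathbf E|g(X_0)g(X_k)|+n\big(\mathbf E|g(X_0)|\big)^2\longrightarrow0 .$$

Hence $n\sum_{k\ge1}\gamma_k\to0$ by dominated convergence. Put $\xi=g(X_0)-\mathbf Eg(X_0)$. Multiplying the difference in Lemma 3.1 by $e^{-\mathrm in\mathbf Eg(X_0)}$, we obtain

$$\mathbf E\,e^{\mathrm i\sum_rt_rY_n(x_r)}=\big(\mathbf Ee^{\mathrm i\xi}\big)^n+o(1).$$

Finally, $\mathbf E\xi=0$, $\ n\mathbf E\xi^2\to\sigma^2$ and $|\xi|\le2\|g\|_\infty\to0$. The inequality $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le|z|^3/6$ therefore yields

$$\big(\mathbf Ee^{\mathrm i\xi}\big)^n=\Big(1-\frac{\sigma^2+o(1)}{2n}\Big)^n\longrightarrow e^{-\sigma^2/2}.$$

Lévy's continuity theorem completes the proof. □

*Proof of Theorems 4.1 and 4.2.* For $x=x_r$ and large $n$,

$$U_n(x)-Y_n(x)=\sqrt{nb_n}\int_{-a}^aK(z)\big(f(x-b_nz)-f(x)\big)\,\mathrm dz .$$

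Expand $f$ at $x$ and use the vanishing moments of $K$. Under the assumptions of Theorem 4.1, the integral equals

$$\frac{(-b_n)^m}{m!}f^{(m)}(x)\int z^mK(z)\,\mathrm dz+o(b_n^m).$$

Under those of Theorem 4.2, it is $O(b_n^\nu)$. The deterministic difference $U_n(x_r)-Y_n(x_r)$ thus tends to $M_r$ in the first case and to $0$ in the second. Theorem 4.3 gives both results. □

## 5. The separation condition and an example

Examples of maps in $\mathcal T$, including mixing Lasota–Yorke maps and the Gauss map, are listed in [10, Sect. 5]. This section shows that (S) cannot be omitted. It is not used in the proofs above.

Condition (S) plays the role of Leadbetter's anti-clustering condition [5]. The effect of points on a common orbit is also known in the extreme value theory of dynamical systems [1].

**Proposition 5.1.** *Assume (A1)–(A3) and $K\ge0$, and let $x_1,\dots,x_l$ be admissible. If $(Y_n(x_r))_{r\le l}$ converges in law to $\mathcal N(0,\Sigma)$, then (S) holds.*

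*Proof.* Let $R_n^{rs}(k)=b_n^{-1}\mathrm{Cov}(K_r(X_0),K_s(X_k))$. By (A2), Lemma 2.1(i) and the sign of $K$,

$$|R_n^{rs}(k)|\le Cd_k,\qquad R_n^{rs}(k)=c_n^{rs}(k)+O(b_n).$$

By stationarity,

$$\mathrm{Cov}(Y_n(x_r),Y_n(x_s))=R_n^{rs}(0)+\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\big(R_n^{rs}(k)+R_n^{sr}(k)\big).$$

For $r=s$, Lemma 2.1 and dominated convergence give $\mathrm{Var}\,Y_n(x_r)\to\Sigma_{rr}$.

Now let $r\ne s$. The negative parts of $R_n^{rs}(k)$ and $R_n^{sr}(k)$ tend to $0$ and are bounded by $Cd_k$, so their sum over $k$ tends to $0$. Consequently, for each fixed $k\ge0$,

$$\mathrm{Cov}(Y_n(x_r),Y_n(x_s))\ge c_n^{rs}(k)-o(1).$$

Second moments are lower semicontinuous under convergence in law. Therefore

$$\Sigma_{rr}+\Sigma_{ss}\le\liminf_n\mathbf E\big(Y_n(x_r)-Y_n(x_s)\big)^2\le\Sigma_{rr}+\Sigma_{ss}-2\limsup_nc_n^{rs}(k),$$

which forces $c_n^{rs}(k)\to0$. □

**Example 5.2.** Let $T(y)=2y \bmod 1$ on $[0,1]$, with $f=1$. Assumption (A1) is clear. For (A2), write

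$$\mathrm{Cov}(h(X_0),v(X_k))=\int_0^1v(y)\Big[2^{-k}\sum_{j=0}^{2^k-1}h\Big(\frac{y+j}{2^k}\Big)-\int_0^1h\Big]\mathrm dy .$$

The bracket is the error of a Riemann sum, and its modulus is at most $2^{-k}\mathcal V(h)$. Each iterate of $T$ is continuous at every irrational point, and no such point is periodic. It follows that $T\in\mathcal T$ and that all irrational points of $(0,1)$ lie in $I_1\cap I_2$.

Take $K=\mathbf 1_{[-1/2,1/2]}$, $\ x_1=\sqrt2/4$ and $x_2=Tx_1=\sqrt2/2$. For large $n$, the product $K_1(y)K_2(Ty)$ is the indicator of $\{|y-x_1|\le b_n/4\}$, so $c_n^{12}(1)=1/2$. By Proposition 5.1, the pair $(Y_n(x_1),Y_n(x_2))$ does not converge to $\mathcal N(0,\Sigma)$, although all the hypotheses of [10, Th. 4.3] hold.

## 6. A non-stationary case

Identity (3.1) also allows a change of initial law, in the spirit of Eagleson [4]. Let $X_0'$ have law $q\,\mathrm d\mu$, where $q$ is any probability density with respect to $\mu$. Denote by $\hat p_n$ the estimate (1.1) computed from $X_k'=T^kX_0'$.

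**Theorem 6.1.** *Under the assumptions of Theorem 4.3,*

$$\sqrt{nb_n}\,\big(\hat p_n(x_r)-\mathbf E\hat f_n(x_r)\big)_{r\le l}\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,\Sigma).$$

*Hence Theorems 4.1 and 4.2 remain true with $\hat p_n$ in place of $\hat f_n$. If $q\in\mathcal{BV}$, the centering $\mathbf E\hat f_n$ may be replaced by $\mathbf E\hat p_n$.*

*Proof.* Keep the function $g$ from the proof of Theorem 4.3, and put $W=e^{\mathrm iS_{0,n-1}}$. The change of initial law modifies the characteristic function by a quantity of modulus $|\mathrm{Cov}(q(X_0),W)|$. For $h\in\mathcal{BV}$, formulas (3.1) and (2.1) give

$$|\mathrm{Cov}(q(X_0),W)|\le2\,\mathbf E|q(X_0)-h(X_0)|+4\kappa\,\|h\|_{\mathcal{BV}}\|g\|_1\sum_{k\ge0}d_k .$$

The last term tends to $0$ by (4.1). The first can be made arbitrarily small, because $\mathcal{BV}$ is dense in $\mathbb L^1(\mu)$. This proves the convergence, and the bias computation of Section 4 is unchanged.

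If $q\in\mathcal{BV}$, then (A2) and Lemma 2.1(i) give

$$\sqrt{nb_n}\,\big|\mathbf E\hat p_n(x_r)-\mathbf E\hat f_n(x_r)\big|\le\frac1{\sqrt{nb_n}}\sum_{k=0}^{n-1}|\mathrm{Cov}(q(X_0),K_r(X_k))|=O\big((b_n/n)^{1/2}\big),$$

which proves the last assertion. □

**Remark 6.2.** Section 6 of [10] works on $[0,1]$, with an initial Lebesgue density $p\in\mathcal{BV}$ and an invariant density $f\in\mathcal{BV}$ bounded away from $0$. In that situation $q=p/f$ belongs to $\mathcal{BV}$, so all of Theorem 6.1 applies.
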